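# The Worst-Case Type-I Error of Kernel Conditional Independence Tests under Kernel Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel-based Conditional Independence (KCI) test rejects too often when its regressions are inaccurate, and tuning its conditioning kernel can make this worse. He et al. (2025) bound the first effect, up to a constant that does not vanish, and observe the second in experiments. We determine the worst case of the two effects together. For linear kernels and Gaussian noise, let $t$ be the test sample size times the mean squared product of the standardized regression errors. At every sample size and for every conditioning kernel, the Type-I error of the Rademacher wild bootstrap test is at most $\alpha+t/\sqrt{2\pi e}$, and the constant is optimal. For scalar responses and uniformly small errors, the worst case converges to the power of a two-sided $z$-test at shift $\sqrt t$, and a maximizer of the usual power criterion attains it. The same curve bounds the error for general kernels and null distributions, up to a remainder that vanishes without spectral assumptions. We also give a necessary and sufficient condition for validity under kernel selection.

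## 1 Introduction

To test whether $A\perp B\mid C$, one usually regresses features of $A$ and $B$ on $C$ and looks for dependence between the residuals. KCI (Zhang et al., 2011), the Generalized Covariance Measure (GCM; Shah and Peters, 2020) and the weighted GCM (Scheidegger et al., 2022) all work this way. No useful test is valid for all continuous null distributions (Shah and Peters, 2020). The practical question is therefore how much Type-I error a given regression error can cause.

He et al. (2025) study this question for KCI with the wild bootstrap of Pogodin et al. (2024). Their main bound, Theorem 6.3, controls the Kolmogorov distance between the bootstrap law and a normal surrogate for the statistic. It excludes Gram matrices with a dominant eigenvalue, and it stays above $0.04$ in the limit even for perfect regressions. They also show that good power can require tuning the kernel $k_C$, and find experimentally that tuning inflates the Type-I error. Their theorem does not say how large this inflation can be.

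Other work gives sufficient conditions and upper bounds. Lundborg et al. (2022), Zhang et al. (2024) and Bergen et al. (2026) prove asymptotic validity of related tests, with fixed kernels, when the product of the two errors is $o(n^{-1/2})$. He and Sutherland (2026) and Reyero-Lobo et al. (2026) bound the inflation of sequential betting tests through accumulated error products. To our knowledge, the worst case over conditioning kernels has not been identified.

In Section 3 we prove a bound that holds for all conditioning kernels at every sample size. It uses no central limit theorem, and it equals $\alpha$ when the noise is Gaussian and either regression is exact. In Section 4 we turn to arbitrary null distributions. There we replace Theorem 6.3 of He et al. by a vanishing bound on the distance to the true law of the statistic, and bound the Type-I error from both sides. We then show that power maximization attains the worst case. In Section 5 we characterize when kernel selection is safe, including for infinite-dimensional features.

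## 2 The KCI Test with Estimated Regressions

**Residuals.** We assume $A\perp B\mid C$ throughout. The kernels $k_A,k_B,k_C$ have feature maps $\phi_A,\phi_B,\phi_C$ into separable Hilbert spaces. Training data give an estimate $\hat\mu_{A|C}$ of $\mu_{A|C}(c)=\mathbb E[\phi_A(A)\mid C=c]$. Put
$$\Delta_A=\hat\mu_{A|C}-\mu_{A|C},\qquad R^A=\phi_A(A)-\hat\mu_{A|C}(C),$$
and likewise for $B$. We assume the residuals have finite conditional second moments. Until Section 5, everything is conditional on the training data. The residual product and its conditional mean are
$$W=R^A\otimes R^B,\qquad D(C)=\mathbb E[W\mid C]=\Delta_A(C)\otimes\Delta_B(C).$$

**Statistic and bootstrap.** The test sample $X$ consists of $n\ge2$ i.i.d. triples, independent of the training data. Let $\hat h_{ij}=k_C(C_i,C_j)\langle W_i,W_j\rangle$ and $\widehat{\mathrm{KCI}}=\mathbb E\hat h_{12}$. Define
$$T=\frac1n\sum_{i\ne j}\hat h_{ij},\qquad Y=\frac1n\sum_{i\ne j}\varepsilon_i\varepsilon_j\hat h_{ij},\qquad p=\Pr(Y\ge T\mid X),$$
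where the multipliers $\varepsilon_i$ are i.i.d. Rademacher or standard normal. Thus $T$ is $n-1$ times the $U$-statistic analyzed by He et al. The test rejects when $p\le\alpha$, for a fixed $\alpha\in(0,1)$.

**The envelope.** Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. Our results are expressed through
$$G_\alpha(t)=\Phi(\sqrt t-z)+\Phi(-\sqrt t-z),\qquad t\ge0.$$
For $\alpha=0.05$, its values at $t=0,1,4$ are about $0.05$, $0.17$ and $0.52$.

## 3 A Finite-Sample Bound for Every Conditioning Kernel

This section uses only two properties of the test.

**Definition 3.1.** A measurable rejection probability $\psi(c_{1:n},w_{1:n})\in[0,1]$ is *sign-calibrated* at level $\alpha$ if, for all $c$ and $w$,
$$\psi(c,-w)=\psi(c,w),\qquad 2^{-n}\sum_{\varepsilon\in\{\pm1\}^n}\psi(c,\varepsilon_1w_1,\dots,\varepsilon_nw_n)\le\alpha.$$
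Its Type-I error is $\mathbb E\psi=\mathbb E\psi(C_{1:n},W_{1:n})$.

KCI with Rademacher multipliers is sign-calibrated, since $T$ is even in $w$ and $p$ is its normalized rank among all sign flips. This holds for any $k_C$ chosen from the training data and the test covariates. It also holds if $k_C$ is tuned on the test inner products $\langle W_i,W_j\rangle$, provided the tuning is repeated in every bootstrap replicate. Monte Carlo $p$-values are covered when they count the observed statistic as a replicate.

**Gaussian noise.** Our first result covers the synthetic model of He et al. (2025, Eq. 7), and allows multivariate and heteroscedastic noise.

**Theorem 3.2.** *Let $k_A,k_B$ be linear. Suppose that, given $C$, the vectors $A$ and $B$ are Gaussian with invertible covariances $\Sigma_A(C)$ and $\Sigma_B(C)$. Put $\delta_A=\|\Sigma_A^{-1/2}\Delta_A\|$, $\delta_B=\|\Sigma_B^{-1/2}\Delta_B\|$ and*
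$$t=n\,\mathbb E[\delta_A(C)^2\delta_B(C)^2].$$
*Then, for every $n$, every sign-calibrated test satisfies*
$$\mathbb E\psi\le\min\Big\{\alpha+\frac{t}{\sqrt{2\pi e}},\ \ G_\alpha(t)+\frac54\,n\,\mathbb E[\delta_A^4\delta_B^4]\Big\}.$$

Nothing is assumed about $k_C$, the law of $C$, or the regression method. When $\delta_A\delta_B$ is uniformly $O(n^{-1/2})$, the second bound is $G_\alpha(t)+O(1/n)$. Corollary 4.3 shows that neither the curve nor the constant $1/\sqrt{2\pi e}$ can be improved.

**Other noise.** Theorem 3.2 follows from a bound in terms of the asymmetry of the residuals. Let $P_c$ be the law of $R^A$ given $C=c$, and $P_c^-$ the law of $-R^A$. Define
$$m_A(\cdot\,;c)=\frac{d(P_c-P_c^-)}{d(P_c+P_c^-)}\in[-1,1],\qquad \eta_A(c)=\mathbb E[m_A(R^A;c)^2\mid C=c],$$
taking a version of $m_A$ that is odd in its first argument. Define $m_B,\eta_B$ in the same way.

**Theorem 3.3.** *For any kernels, any null distribution and any sign-calibrated test,*
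$$\mathbb E\psi\le\alpha+\frac n2\,\mathbb E[\eta_A(C)\eta_B(C)].\tag{1}$$
*Suppose also that a finite measurable function $a\ge0$ satisfies*
$$P_c(E)\le\Phi\big(\Phi^{-1}(P_c^-(E))+2a(c)\big)\quad\text{for all $c$ and all Borel sets $E$.}\tag{2}$$
*Then*
$$\mathbb E\psi\le\mathbb E\,G_\alpha\Big(\sum_{i=1}^na(C_i)^2\,m_B(R_i^B;C_i)^2\Big).\tag{3}$$

Both theorems are proved in Appendix A. To interpret (1), let $f$ and $f^-$ be densities of $P_c$ and $P_c^-$. Then
$$\eta_A=\frac12\int\frac{(f-f^-)^2}{f+f^-}\le\int\big(\sqrt f-\sqrt{f^-}\big)^2.\tag{4}$$
For a linear kernel and symmetric scalar noise with Fisher information $I_A(c)$, the right side is at most $I_A\Delta_A^2$. With such noise in both variables, the excess Type-I error is at most $\frac n2\mathbb E[I_AI_B\Delta_A^2\Delta_B^2]$.

**Relationship to other finite-sample bounds.** Berrett et al. (2020) bound the inflation of model-X tests by a total variation distance. Kim et al. (2022) obtain a doubly robust bound of that type for local permutation tests. Such distances are of first order in the departure from an exact null, which here would give $\sqrt t$. Evenness of $\psi$ removes that term.

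Condition (2) is the trade-off inequality used to define Gaussian differential privacy (Dong et al., 2022). The multiplication of sign biases in our proof is familiar from parity checks in coding theory (Richardson and Urbanke, 2008).

## 4 Type-I Error under Arbitrary Null Distributions

With nonlinear kernels, even exact residuals are usually asymmetric, so we now work with moments. Let $k_C$ be any kernel chosen from the training data, and put $\xi=W\otimes\phi_C(C)$. Assume $\mathbb E\|\xi\|^4<\infty$ and $\sigma^2:=\mathbb E\hat h_{12}^2>0$. Define
$$b=\frac{n\,\widehat{\mathrm{KCI}}}{\sigma},\qquad \Lambda=\frac{(\mathbb E\hat h_{12}^4)^{1/2}}{n\sigma^2},\qquad \theta=n\,\mathbb E[\rho_A(C)\rho_B(C)],$$
where, with $0/0=0$,
$$\rho_A(c)=\sup_f\frac{\langle f,\Delta_A(c)\rangle^2}{\mathbb E[\langle f,R^A\rangle^2\mid C=c]}\in[0,1],$$
and $\rho_B$ is analogous. For a scalar linear kernel, $\rho_A=\Delta_A^2/(\operatorname{Var}(A\mid C)+\Delta_A^2)$. The standardized bias $b$ depends on $k_C$, while $\theta$ does not.

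Below, $K$ denotes absolute constants, and $K_\alpha,c_\alpha>0$ depend only on $\alpha$.

**Theorem 4.1.** *For either type of multiplier,*
$$\mathbb E\sup_x\big|\Pr(Y\le x\mid X)-\Pr(T\le x)\big|\le\min\Big\{\frac{\theta}{\sqrt{2\pi e}},\,K\sqrt b\Big\}+K\Lambda^{1/20}.\tag{5}$$
*The Type-I error satisfies*
$$\Pr(p\le\alpha)\le\min\{G_\alpha(\theta),\ \alpha+K\sqrt b\}+K_\alpha\Lambda^{1/20},\tag{6}$$
$$\Pr(p\le\alpha)\ge1-(1-\alpha)e^{-c_\alpha b}-K_\alpha\Lambda^{1/20}.\tag{7}$$

The results of this section are proved in Appendix B. Unlike Theorem 6.3 of He et al., (5) concerns the actual law of the statistic, has no eigenvalue condition, and tends to zero with $b$ and $\Lambda$.

When $\Lambda\to0$, (6) and (7) show that the Type-I error tends to $\alpha$ *if and only if* $b\to0$. He et al. ask for both $\widehat{\mathrm{KCI}}=o(1/n)$ and $\nu_1=o(1/n)$, where $\nu_1=\operatorname{Var}\langle\xi,\mathbb E\xi\rangle$. Since $\nu_1\le\sigma\,\widehat{\mathrm{KCI}}$, the second requirement is redundant for bounded $\sigma$.

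Some remainder is unavoidable in this generality. Take independent Bernoulli$(n^{-2})$ variables $A,B$, linear kernels, exact regressions and $k_C\equiv1$. With probability at least $1-2/n$, all $W_i$ have the same nonzero value, and the Rademacher $p$-value is $2^{1-n}$.

**Power maximization attains the worst case.** He et al. select $k_C$ by maximizing an estimate of $\widehat{\mathrm{SNR}}=\widehat{\mathrm{KCI}}/(2\sqrt{\nu_1})$.

**Proposition 4.2.** *Let $A,B$ be scalar with linear kernels, and put $s(C)=\mathbb E[W^2\mid C]$.*

*(i) If $k_C(c,c')=w(c)w(c')$, then*
$$|\Pr(p\le\alpha)-G_\alpha(\theta_w)|\le K_\alpha\Lambda^{1/20},\qquad \theta_w=\frac{n(\mathbb E[wD])^2}{\mathbb E[w^2s]}.$$

*(ii) Suppose $0<\theta<n$ and $\mathbb E[W^4\mid C]\le\kappa_0s(C)^2$. Let $w^*=D/s$ and $k^*(c,c')=w^*(c)w^*(c')$. Then $k^*$ maximizes $\widehat{\mathrm{SNR}}$ over all conditioning kernels. It has $\theta_{w^*}=\theta$ and $\Lambda\le\kappa_0\|\rho_A\rho_B\|_\infty/\theta$.*

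**Corollary 4.3.** *In Theorem 3.2, let $A,B$ be scalar. Suppose that, as $n\to\infty$, $\|\delta_A\|_\infty+\|\delta_B\|_\infty\to0$ and $n\mathbb E[\delta_A^2\delta_B^2]\to t\in(0,\infty)$. Then*
$$\sup_{\psi\ \text{sign-calibrated}}\mathbb E\psi\longrightarrow G_\alpha(t),$$
*and KCI with the kernel $k^*$ attains this limit.*

Since $G_\alpha'(0)=z\varphi(z)$ equals $1/\sqrt{2\pi e}$ at $z=1$, no smaller constant works for all $\alpha$ in Theorem 3.2. The corollary also explains the tension that He et al. observe. Under the null, a kernel that is optimal for the population power criterion is asymptotically the worst possible one for the level.

**Relationship to bootstrap theory.** The proof of Theorem 4.1 first reduces to a Gaussian quadratic form, using the invariance method of Mossel et al. (2010) and the two-copy device of Hoeffding (1952). Related reductions appear in Wang and Xu (2022), Huang et al. (2023) and Lee et al. (2024). Our contribution is to bound the resulting rejection probability uniformly over kernels. The variance weighting in $w^*$ has the same form as in the projected covariance measure (Lundborg et al., 2024).

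## 5 When Is Kernel Selection Safe?

For infinite-dimensional features, $\theta$ can be of order $n$ even when the regressions are accurate. We can still decide exactly when selection preserves the level. In this section the training data are random, and the null distribution, regressions and kernels may change with $n$. We call the test *valid* if its unconditional Type-I error tends to $\alpha$.

We assume that there is a constant $M$ such that, with training probability tending to one,
$$\mathbb E[\|W\|^4\mid C]\le M,\qquad \mathbb E[\langle W_1,W_2\rangle^2\mid C_1,C_2]\ge1/M\quad\text{a.s.},\tag{8}$$
where the expectations are over test points. The first part holds for bounded features and uniformly bounded estimates. The second holds if the conditional covariances of $\phi_A(A)$ and $\phi_B(B)$ each dominate a fixed nonzero positive operator.

Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ for the norm and inner product of $L^2(P_C\times P_C)$. Define the *error kernel*
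$$\Gamma(c,c')=\langle\Delta_A(c),\Delta_A(c')\rangle\,\langle\Delta_B(c),\Delta_B(c')\rangle,$$
so that $\widehat{\mathrm{KCI}}=\langle k_C,\Gamma\rangle_2$ (Pogodin et al., 2024).

A sequence of bounded kernels with $\|k_C\|_2>0$, chosen independently of the test sample, is *admissible* if $\|k_C\|_\infty/(n\|k_C\|_2)\to0$ in probability. For a fixed law on $\mathbb R^d$, Gaussian kernels of lengthscale $\ell$ are admissible whenever $n^2\ell^d\to\infty$.

**Theorem 5.1.** *Assume (8).*

*(i) An admissible sequence gives a valid test if and only if $n\langle k_C,\Gamma\rangle_2/\|k_C\|_2\to0$ in probability. Otherwise the Type-I error has limit superior above $\alpha$.*

*(ii) Suppose $\|\Gamma\|_\infty\to0$ in probability. Then every admissible sequence gives a valid test if and only if*
$$n\|\Gamma\|_2\to0\quad\text{in probability}.$$

*(iii) Suppose $\mathbb E\|D(C)\|^2<\infty$ and $n\|\mathbb E\Gamma\|_2\to0$, where the expectations include the training data. Then every admissible sequence that is independent of the regressions gives a valid test.*

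The results of this section are proved in Appendix C.

**The usual product rate is not enough.** For scalar linear kernels, $\|\Gamma\|_2=\mathbb E[\Delta_A^2\Delta_B^2]$. Let $\Delta_A=\Delta_B=n^{-1/8}$ on a set of probability $n^{-1/3}$, and let both vanish elsewhere. The usual condition holds, since $n\,\mathbb E\Delta_A^2\,\mathbb E\Delta_B^2=n^{-1/6}$. Yet $n\|\Gamma\|_2=n^{1/6}$, and by (7) the admissible kernel $\Gamma$ has Type-I error tending to one.

**An example with three thresholds.** Part (iii) suggests a partial remedy: select $k_C$ using pilot regressions, then refit the regressions on fresh data. The following example measures the gain.

Let $C$ be uniform on $[0,1]$ and $A,B$ standard normal, all independent, with linear kernels. Split $[0,1]$ into $J$ equal cells. Estimate both regressions by cell averages, using $n/J$ training points per cell.

**Proposition 5.2.** *Suppose $J\to\infty$ and $J\log J=o(n)$.*

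*(i) Every fixed bounded kernel with $\|k_C\|_2>0$ gives a valid test.*

*(ii) All admissible sequences independent of the regressions give valid tests if and only if $J=o(n^{2/3})$.*

*(iii) All admissible sequences give valid tests if and only if $J=o(n^{1/2})$.*

*(iv) Let $k_C(c,c')=\hat w(c)\hat w(c')$, where $\hat w$ is the cell average of $W$ on a separate selection sample with $N/J$ points per cell. If*
$$t_n:=\frac{J^2/n}{1+n^2/(JN)}\to t\in(0,\infty),$$
*then the Type-I error tends to $G_\alpha(t)$.*

In part (iv), a selection rule that uses only data reaches the worst case once $N\gg n^2/J$. With $N=n$, it already inflates the error at $J\asymp n^{2/3}$, although the three samples are independent.

## 6 Discussion

We have bounded the combined effect of regression error and kernel selection by one explicit curve, and shown that power maximization attains that curve. Under selection, the relevant quantity is the mean square of the pointwise product of the errors. It can be much larger than the product of their mean squares.

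The results have three limits. The envelope is shown to be attained for scalar linear kernels, while for general $k_A,k_B$ we obtain the exact validity condition but not the exact worst-case value. We have not optimized the exponent $1/20$. Finally, as in the theory of He et al., we treat the plain $U$-statistic with regressions fitted on separate data, and not the centered estimator used in their experiments.

## Appendix A: Proofs of the Finite-Sample Bounds

### A.1 Two lemmas

The first lemma collects classical facts about Gaussian testing.

**Lemma A.1.** *Let $g$ be a finite or infinite sequence of independent standard normals, and let $v\in\ell^2$. If $\psi$ is even, takes values in $[0,1]$ and has $\mathbb E\psi(g)\le\alpha$, then $\mathbb E\psi(g+v)\le G_\alpha(\|v\|^2)$. Moreover,*
$$0\le G_\alpha'\le\frac1{\sqrt{2\pi e}},\qquad G_\alpha''\le\frac14,\qquad 0\le\partial_\alpha G_\alpha(t)\le\frac1\alpha.$$

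*Proof.* A change of measure and evenness give
$$\mathbb E\psi(g+v)=e^{-\|v\|^2/2}\,\mathbb E[\psi(g)\cosh\langle v,g\rangle].$$
For $v\neq0$, the Neyman–Pearson lemma shows that the indicator of $|\langle v,g\rangle|>z\|v\|$ maximizes this. Its value is $G_\alpha(\|v\|^2)$.

Next, $G_\alpha'(t)=[\varphi(z-\sqrt t)-\varphi(z+\sqrt t)]/(2\sqrt t)$ lies between $0$ and $\sup|\varphi'|=1/\sqrt{2\pi e}$.

We also have $G_\alpha(t)=\mathbb E\pi_N$, where $N\sim\mathrm{Poisson}(t/2)$ and $\pi_k=\Pr(\chi^2_{1+2k}>z^2)$ increases with $k$. Hence $G_\alpha''=\frac14\mathbb E[\pi_{N+2}-2\pi_{N+1}+\pi_N]\le\frac14$.

Finally, $\partial_\alpha G_\alpha(t)=e^{-t/2}\cosh(z\sqrt t)$ is positive and nonincreasing in $\alpha$. Its integral over $(0,\alpha)$ is at most one, so it is at most $1/\alpha$. ∎

For a law $P$ on a separable Hilbert space, let $P^-$ be its reflection. Say that $P$ is *$a$-symmetric* if $P(E)\le\Phi(\Phi^{-1}(P^-(E))+2a)$ for all Borel $E$.

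**Lemma A.2.** *Let $P$ be $a$-symmetric, let $m\in[-1,1]$, and put $Q=\frac{1+m}2P+\frac{1-m}2P^-$. There is a Markov kernel $\Pi$ from $\mathbb R$ that maps $\mathcal N(a|m|,1)$ to $Q$ and satisfies $\Pi(-y,-E)=\Pi(y,E)$.*

*Proof.* We first show that $Q$ is $a|m|$-symmetric. Write $P(E)=x+y$ and $P^-(E)=x-y$, so that $Q(E)=x+my$ and $Q^-(E)=x-my$. The case $y=0$ is trivial. Otherwise $x\pm y\in(0,1)$, because $a$-symmetry makes $P$ and $P^-$ mutually absolutely continuous.

On $[-|y|,|y|]$, let $F(u)=\Phi^{-1}(x+u)-\Phi^{-1}(x-u)$. This function is odd and increasing. It is convex for $u\ge0$, because $(\Phi^{-1})''(\Phi(s))=s/\varphi(s)^2$ increases with $s$. Applying $a$-symmetry to $E$ and $-E$ gives $F(|y|)\le2a$. Therefore
$$F(my)\le F(|m||y|)\le|m|F(|y|)\le2a|m|,$$
as claimed.

Put $v=a|m|$. The function $\omega(x)=\Phi(\Phi^{-1}(x)+2v)$ is concave, and it is the optimal power at level $x$ for testing $\mathcal N(-v,1)$ against $\mathcal N(v,1)$. For $0\le f\le1$, integration over level sets and Jensen's inequality give $\int f\,dQ\le\omega(\int f\,dQ^-)$.

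We now use Blackwell's theorem for pairs of laws on Polish spaces (Blackwell, 1953; see also Dong et al., 2022). It states that if one pair has optimal power at least that of a second pair at every level, then a single Markov kernel maps the first pair to the second. Thus some $\Pi_0$ maps $\mathcal N(v,1)$ to $Q$ and $\mathcal N(-v,1)$ to $Q^-$. Take $\Pi(y,E)=\frac12[\Pi_0(y,E)+\Pi_0(-y,-E)]$. ∎

### A.2 Proof of Theorem 3.3

Introduce independent uniform signs $\zeta_i^A,\zeta_i^B$, and set $U_i^A=\zeta_i^AR_i^A$ and $U_i^B=\zeta_i^BR_i^B$. By Bayes' rule,
$$\mathbb E[\zeta_i^A\mid C_i,U_i^A]=m_A(U_i^A;C_i),$$
and the square of this mean is $m_A(R_i^A;C_i)^2$. The same holds for $B$.

**Proof of (3).** Condition on all $(C_i,U_i^B)$, and write $m_i=m_B(U_i^B;C_i)$. Then $W_i=V_i\otimes U_i^B$ with $V_i=\zeta_i^BR_i^A$. Under the null, the $V_i$ are conditionally independent with laws $\frac{1+m_i}2P_{C_i}+\frac{1-m_i}2P_{C_i}^-$.

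Let $\Pi_i$ be the corresponding kernels from Lemma A.2. For $y\in\mathbb R^n$, define
$$\tilde\psi(y)=\int\psi\big(C_{1:n},(x_i\otimes U_i^B)_{i\le n}\big)\prod_i\Pi_i(y_i,dx_i).$$
Since $\psi$ is even and $\Pi_i(-y,-E)=\Pi_i(y,E)$, the function $\tilde\psi$ is even. If $y=g\sim\mathcal N(0,I_n)$, the outputs $x_i$ are independent and symmetric, so Definition 3.1 gives $\mathbb E\tilde\psi(g)\le\alpha$.

If $y=g+v$ with $v_i=a(C_i)|m_i|$, the outputs have the law of the $V_i$. The conditional rejection probability is therefore $\mathbb E\tilde\psi(g+v)$, which is at most $G_\alpha(\|v\|^2)$ by Lemma A.1. Taking expectations proves (3).

**Proof of (1).** Write $W_i=s_i\,U_i^A\otimes U_i^B$ with $s_i=\zeta_i^A\zeta_i^B$. Given all $(C_i,U_i^A,U_i^B)$, these signs are independent with means
$$e_i=m_A(U_i^A;C_i)\,m_B(U_i^B;C_i).$$
The $e_i$ are i.i.d., and $\vartheta:=n\mathbb Ee_1^2=n\mathbb E[\eta_A\eta_B]$.

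Let $\mathbb E_0$ denote expectation when the $s_i$ are replaced by independent uniform signs. Then $\mathbb E_0\psi\le\alpha$, and the true law has density $\prod_i(1+e_is_i)$ with respect to this one. Since $\psi$ is even in $s$,
$$\mathbb E\psi=\mathbb E_0[\psi L],\qquad L=\sum_{|I|\text{ even}}\ \prod_{i\in I}e_is_i.$$
The summands are orthogonal under $\mathbb E_0$. Hence $\mathbb E_0L=1$ and
$$\mathbb E_0(L-1)^2=\sum_{k\ge1}\binom n{2k}(\vartheta/n)^{2k}\le\cosh\vartheta-1.$$
It follows that
$$\mathbb E\psi-\mathbb E_0\psi=\mathbb E_0[(\psi-\tfrac12)(L-1)]\le\tfrac12\sqrt{\cosh\vartheta-1}.$$
This is at most $\vartheta/2$ when $\vartheta\le2$. For $\vartheta>2$, (1) is trivial. ∎

### A.3 Proof of Theorem 3.2

By the Neyman–Pearson lemma, (2) holds with $a=\delta_A$. By (4), $\eta_B\le2(1-e^{-\delta_B^2/2})\le\delta_B^2$.

Given $C$, the variable $m_B(R^B;C)$ has the law of $\tanh(\delta_B(\delta_B+g))$ with $g$ standard normal. Its fourth moment is therefore at most
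$$\min\{1,\ \delta_B^4(3+6\delta_B^2+\delta_B^4)\}\le10\,\delta_B^4.$$

So the sum $\Theta$ inside (3) satisfies $\mathbb E\Theta\le t$ and $\operatorname{Var}\Theta\le10\,n\,\mathbb E[\delta_A^4\delta_B^4]$. By Lemma A.1, $\mathbb EG_\alpha(\Theta)$ is at most $\alpha+\mathbb E\Theta/\sqrt{2\pi e}$. By Taylor's theorem, it is also at most $G_\alpha(\mathbb E\Theta)+\frac18\operatorname{Var}\Theta$. ∎

## Appendix B: Proofs for Arbitrary Null Distributions

**Setup.** Let $\mu=\mathbb E\xi$ and $S=\mathbb E[\xi\otimes\xi]$. Then $\hat h_{ij}=\langle\xi_i,\xi_j\rangle$, $\widehat{\mathrm{KCI}}=\|\mu\|^2$ and $\sigma=\|S\|_{\mathrm{HS}}$.

In B.1–B.3 we rescale $k_C$ so that $\sigma=1$, which changes none of $p,b,\theta,\Lambda$. Then $\|\mu\|^2=b/n\le\|S\|_{\mathrm{op}}\le1$. We may assume $\Lambda\le1$, so that $\kappa:=(\mathbb E\hat h_{12}^4)^{1/2}=n\Lambda$ lies in $[1,n]$.

For $Z\sim\mathcal N(0,S)$, put
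$$Q_0=\|Z\|^2-\operatorname{tr}S,\qquad Q_1=\|Z+\sqrt n\mu\|^2-\operatorname{tr}S.$$
Let $F_0$ be the distribution function of $Q_0$, and let $\beta(\alpha)=\Pr(1-F_0(Q_1)\le\alpha)$. We write $d_{\mathrm K}$ for Kolmogorov distance.

### B.1 The Gaussian model

**Lemma B.1.** *For $l=0,1$ and $\epsilon>0$, we have $\sup_x\Pr(|Q_l-x|\le\epsilon)\le K\sqrt\epsilon$. Moreover,*
$$d_{\mathrm K}(Q_0,Q_1)\le\min\{\theta/\sqrt{2\pi e},\,K\sqrt b\},$$
$$1-(1-\alpha)e^{-c(\alpha)b}\le\beta(\alpha)\le\min\{G_\alpha(\theta),\,\alpha+K\sqrt b\},$$
*where $c(\cdot)$ is a universal positive continuous function on $(0,1)$.*

*Proof.* **A kernel-free bound on the bias.** Let $S_A(c)$ and $S_B(c)$ be the conditional second moment operators of the residuals. By definition, $\Delta_A\otimes\Delta_A\preceq\rho_AS_A$, and likewise for $B$. Under the null, $W$ has conditional second moment $S_A\otimes S_B$. Tensor products preserve the order of positive operators, so for every $u$,
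$$\mathbb E[\langle u,\xi\rangle\mid C]^2\le\rho_A(C)\rho_B(C)\,\mathbb E[\langle u,\xi\rangle^2\mid C].$$
Taking square roots and applying Cauchy–Schwarz over $C$ gives
$$n\langle u,\mu\rangle^2\le\theta\,\langle u,Su\rangle.\tag{9}$$

Let $(\lambda_j,e_j)$ be the eigenpairs of $S$ with $\lambda_j>0$, and put $v_j=\sqrt{n/\lambda_j}\,\langle\mu,e_j\rangle$. By (9), $\mu$ is orthogonal to the null space of $S$. Taking $u=\sum_{j\le l}v_je_j/\sqrt{\lambda_j}$ in (9) and letting $l$ grow gives $\|v\|^2\le\theta$. In law,
$$Q_0=\sum_j\lambda_j(g_j^2-1),\qquad Q_1=\sum_j\lambda_j\big((g_j+v_j)^2-1\big),$$
with $\sum_j\lambda_j^2=1$ and $\sum_j\lambda_jv_j^2=b$.

**Upper bounds.** The Poisson representation of a noncentral $\chi^2$ variable gives $Q_1\overset d=Q_0+V$. Here $V=\sum_j\lambda_j\chi^2_{2N_j}\ge0$ is independent of $Q_0$, and the $N_j\sim\mathrm{Poisson}(v_j^2/2)$ are independent. Thus $\mathbb EV=b$ and, for $s>0$,
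$$\mathbb Ee^{-sV}=\exp\Big(-\sum_j\frac{s\lambda_jv_j^2}{1+2s\lambda_j}\Big)\le e^{-sb/(1+2s)}.\tag{10}$$

Carbery and Wright (2001) show that $\Pr(|q|\le\epsilon(\mathbb Eq^2)^{1/2})\le K\sqrt\epsilon$ for every nonzero polynomial $q$ of degree at most two in Gaussian variables. The bound is dimension-free and passes to $L^2$ limits. Since $\operatorname{Var}Q_0=2$, this proves the first claim for $Q_0$, and hence for $Q_0+V$.

It follows that $d_{\mathrm K}(Q_0,Q_1)\le K\mathbb E\sqrt V\le K\sqrt b$, and so $\beta(\alpha)\le\alpha+K\sqrt b$. The events $\{Q_0\ge x\}$ are even in $g$. Lemma A.1 therefore gives $\beta(\alpha)\le G_\alpha(\theta)$ and
$$0\le\Pr(Q_1\ge x)-\Pr(Q_0\ge x)\le\theta/\sqrt{2\pi e}.$$

**Lower bound.** Gaussian measures are log-concave (Borell, 1974) and $Q_0$ is convex in $Z$, so $\log F_0$ is concave. Let $F_0(x_0)=1-\alpha$ and $x_1=2/\sqrt\alpha$. Chebyshev's inequality gives $x_0\ge-\sqrt{2/(1-\alpha)}$ and $F_0(x_1)\ge1-\alpha/2$. The chord of $\log F_0$ over $[x_0,x_1]$ thus has slope at least
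$$s=\frac{\alpha/2}{2/\sqrt\alpha+\sqrt{2/(1-\alpha)}}.$$
By concavity, $F_0(x_0-y)\le(1-\alpha)e^{-sy}$ for all $y\ge0$. Since $1-\beta(\alpha)=\mathbb EF_0(x_0-V)$, (10) gives the claim with $c(\alpha)=s/(1+2s)$. ∎

### B.2 Gaussian replacement

Write $q(x)=n^{-1}\sum_{i\ne j}\langle x_i,x_j\rangle$. We consider the pairs $(\varepsilon_i\xi_i,\varepsilon_i'\xi_i)$ in two cases.

- In the *statistic case*, $\varepsilon_i=\varepsilon_i'=1$, and we set $\mu'=\mu$.
- In the *bootstrap case*, $\varepsilon_i,\varepsilon_i'$ are independent multipliers, and we set $\mu'=0$.

Let $b'=n\|\mu'\|^2$. Let $(\gamma_i,\gamma_i')$ be i.i.d. Gaussian pairs with the same mean and covariance as these pairs. In the bootstrap case, $\gamma_i$ and $\gamma_i'$ are independent.

**Lemma B.2.** *Let $F:\mathbb R^2\to\mathbb R$ be bounded with bounded continuous derivatives up to order three, those of order three being bounded by $L_3$. Then*
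$$\big|\mathbb EF(q(\varepsilon\xi),q(\varepsilon'\xi))-\mathbb EF(q(\gamma),q(\gamma'))\big|\le KL_3(1+b')^{3/2}\Lambda^{1/2}.\tag{11}$$
*There is also a coupling with*
$$\mathbb E\big|q(\gamma)-\big(\|Z+\sqrt n\mu'\|^2-\operatorname{tr}S\big)\big|\le K(1+b')\,n^{-1/2}.\tag{12}$$

*Proof.* Let $x,\tilde x$ be coordinates of two independent pairs, each either original or Gaussian. Both have mean $\mu'$ and second moment $S$. We claim that, for positive Hilbert–Schmidt $L$,
$$\mathbb E\langle x,Lx\rangle^2\le3\kappa\|L\|_{\mathrm{HS}}^2,\qquad \mathbb E\langle x,\tilde x\rangle^4\le9\kappa^2.\tag{13}$$

The second moment operator of $\xi\otimes\xi$ has squared Hilbert–Schmidt norm $\mathbb E\hat h_{12}^4=\kappa^2$. Hence $\mathbb E\langle\xi,L\xi\rangle^2\le\kappa\|L\|_{\mathrm{HS}}^2$. As $\mathbb E\varepsilon^4\le3$, this and the definition of $\kappa$ prove (13) for original coordinates. For Gaussian $x$, we have $\mathbb E\langle x,Lx\rangle^2\le3(\operatorname{tr}LS)^2\le3\|L\|_{\mathrm{HS}}^2$. For Gaussian $\tilde x$, we have $\mathbb E\langle x,\tilde x\rangle^4\le3\,\mathbb E\langle x,Sx\rangle^2\le9\kappa$. This proves (13).

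Now replace the pairs by Gaussian pairs one at a time. The form $q$ depends on $x_i$ only through the additive term $\frac2n\langle x_i,y\rangle$, where $y=\sum_{j\ne i}x_j$. Expand $F$ to second order in the two such terms. The polynomial parts have the same expectation before and after replacement. Each remainder is at most $KL_3n^{-3}$ times the largest of the moments $\mathbb E|\langle x_i,y\rangle|^3$.

To bound these, first note that
$$\mathbb E\langle x_i,y\rangle^2\le n+n^2\langle\mu',S\mu'\rangle\le n(1+b').$$
Given $x_i$, the inner product is a sum of independent variables. Expanding its fourth moment and using (13),
$$\mathbb E\langle x_i,y\rangle^4\le K\big(n^4\,\mathbb E\langle x_i,\mu'\rangle^4+n^2\,\mathbb E\langle x_i,Sx_i\rangle^2+n\kappa^2\big)\le Kn^2\kappa(1+b')^2.$$
By Cauchy–Schwarz, the third absolute moment is at most $Kn^2\Lambda^{1/2}(1+b')^{3/2}$. Summing over $i$ gives (11).

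For (12), write
$$q(\gamma)=\|Z'+\sqrt n\mu'\|^2-n^{-1}\sum_i\|\gamma_i\|^2,\qquad Z'\sim\mathcal N(0,S-\mu'\otimes\mu').$$
The last average has mean $\operatorname{tr}S$ and variance at most $6/n$. Take $Z=Z'+g\mu'$ with an independent standard normal $g$. Replacing $Z'$ by $Z$ changes the squared norm by $2g\langle\mu',Z'+\sqrt n\mu'\rangle+g^2\|\mu'\|^2$. Its mean absolute value is at most $2\sqrt{b'/n}+2b'/\sqrt n+b'/n$. ∎

### B.3 Proof of Theorem 4.1

Put $r=\Lambda^{1/20}$, so that $n^{-1/2}\le\Lambda^{1/2}=r^{10}$. Choose smooth functions $f_x$ with $\mathbf 1_{(-\infty,x]}\le f_x\le\mathbf 1_{(-\infty,x+r^2]}$, whose $l$-th derivatives are bounded by $Kr^{-2l}$ for $l\le3$.

**The bootstrap law.** Work in the bootstrap case, and put $\bar f=f_x-\mathbb Ef_x(q(\gamma))$. Apply (11) to $F(u,u')=\bar f(u)\bar f(u')$. The Gaussian expectation vanishes by independence, so
$$\mathbb E\big[\,\mathbb E[\bar f(Y)\mid X]^2\big]\le Kr^4.$$
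By (12) and Lemma B.1, $|\mathbb Ef_x(q(\gamma))-F_0(x)|\le Kr$. Hence, for each $x$,
$$|\mathbb E[f_x(Y)\mid X]-F_0(x)|\le Kr$$
except with probability $Kr^2$.

Apply this at the points $x_l$ and $x_l-r^2$, where $F_0(x_l)=lr\in(0,1)$ for integer $l$. There are at most $2/r$ such points. A union bound and monotonicity show that, with probability at least $1-Kr$,
$$\sup_x|\Pr(Y\le x\mid X)-F_0(x)|\le Kr,\qquad |p-(1-F_0(T))|\le Kr.\tag{14}$$
The second inequality follows from the first because $F_0$ is continuous.

**The statistic.** Suppose first that $b\le1/r$. In the statistic case, (11) and (12) give
$$|\mathbb Ef_x(T)-\mathbb Ef_x(Q_1)|\le K(r^{5/2}+r^7).$$
By Lemma B.1, $d_{\mathrm K}(T,Q_1)\le Kr$.

Suppose instead that $b>1/r$. The $U$-statistic variance formula gives
$$\operatorname{Var}T\le4n\langle\mu,S\mu\rangle+2\|S\|_{\mathrm{HS}}^2=\operatorname{Var}Q_1\le4b+2.$$
Both $T$ and $Q_1$ have mean at least $b/2$. By Chebyshev's inequality, each exceeds $b/4$ with probability at least $1-Kr$, while $1-F_0(b/4)\le Kr$. Thus $d_{\mathrm K}(Q_0,Q_1)\ge1-Kr$. Also, by (14), each of $p$ and $1-F_0(Q_1)$ is at most $Kr$ with probability at least $1-Kr$.

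**Assembly.** In both cases, $d_{\mathrm K}(T,Q_0)\le d_{\mathrm K}(Q_1,Q_0)+Kr$. With (14) and Lemma B.1, this proves (5).

In both cases we also have, for a large enough $K$ and whenever $Kr\le\frac12\min\{\alpha,1-\alpha\}$,
$$\beta(\alpha-Kr)-Kr\le\Pr(p\le\alpha)\le\beta(\alpha+Kr)+Kr.\tag{15}$$
Lemma B.1 and the bound on $\partial_\alpha G_\alpha$ now give (6) and (7), with $c_\alpha=\min_{[\alpha/2,\alpha]}c(\cdot)$. For larger $r$, both hold trivially once $K_\alpha$ is large. ∎

### B.4 Proofs of Proposition 4.2 and Corollary 4.3

For part (i), $\xi=w(C)W$ is scalar. Then $Q_0=S(g^2-1)$ and $Q_1=S((g+\sqrt{\theta_w})^2-1)$ in law, so $\beta(\alpha)=G_\alpha(\theta_w)$. The claim follows from (15) and Lemma A.1.

For part (ii), put $\rho=\theta/n=\mathbb E[D^2/s]$. For any kernel, (9) with $u=\mu$ gives
$$\nu_1=\langle\mu,S\mu\rangle-\|\mu\|^4\ge(1/\rho-1)\|\mu\|^4.$$
Hence $\widehat{\mathrm{SNR}}\le\frac12\sqrt{\rho/(1-\rho)}$. For $\xi=w^*W$ we have $\mathbb E\xi=\mathbb E\xi^2=\rho$. This gives equality in the last bound, and $\theta_{w^*}=\theta$. Finally,
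$$\Lambda=\frac{\mathbb E\xi^4}{n\rho^2}\le\frac{\kappa_0\,\mathbb E[(\rho_A\rho_B)^2]}{n\rho^2}\le\frac{\kappa_0\|\rho_A\rho_B\|_\infty}{\theta}.$$

In Corollary 4.3, $n\mathbb E[\delta_A^4\delta_B^4]\to0$, so Theorem 3.2 gives the upper bound. Since $\rho_A=\delta_A^2/(1+\delta_A^2)$, and likewise for $B$, we have $\theta\to t$ and $\|\rho_A\rho_B\|_\infty\to0$. Gaussian noise allows $\kappa_0=9$. Proposition 4.2 then shows that the Type-I error with $k^*$ tends to $G_\alpha(t)$. ∎

## Appendix C: Proofs for Kernel Selection

### C.1 Proof of Theorem 5.1

On the event where (8) holds, conditioning on $C_1,C_2$ gives
$$\|k_C\|_2^2/M\le\sigma^2\le M\|k_C\|_2^2,\qquad \mathbb E\hat h_{12}^4\le M^2\|k_C\|_\infty^2\|k_C\|_2^2.$$
Thus $\Lambda\to0$ in probability for admissible sequences, and $b$ is within a factor $\sqrt M$ of $n\langle k_C,\Gamma\rangle_2/\|k_C\|_2$.

(i) Average the conditional rejection probability over the training data and the kernel. If $b\to0$ in probability, (6) and (7) show that the average tends to $\alpha$. Otherwise $\limsup\mathbb E[1-e^{-c_\alpha b}]>0$, and (7) gives a limit superior above $\alpha$.

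(ii) Sufficiency follows from (i) and Cauchy–Schwarz. For necessity, suppose $\Pr(n\|\Gamma\|_2>\epsilon)>\epsilon$ along a subsequence. The function $\Gamma$ is a positive semidefinite kernel. Choose $k_C=\Gamma$ when $n\|\Gamma\|_2>\epsilon$ and $\|\Gamma\|_\infty\le1$, and $k_C\equiv1$ otherwise. This sequence is admissible because $\|\Gamma\|_\infty\to0$ in probability. It violates the condition in (i).

(iii) The quantity in (i) is nonnegative. By independence, its conditional mean given $k_C$ is
$$n\langle k_C,\mathbb E\Gamma\rangle_2/\|k_C\|_2\le n\|\mathbb E\Gamma\|_2.$$
Markov's inequality completes the proof. ∎

### C.2 Proof of Proposition 5.2

Put $v=J/n$. On cell $j$ we have $\Delta_A=\sqrt v\,g_j$, $\Delta_B=\sqrt v\,g_j'$ and $D_j=v\,g_jg_j'$, with independent standard normals $g_j,g_j'$. Since $v\log J\to0$, both errors tend to zero uniformly in probability. Hence (8) holds with $M=10$, $\|\Gamma\|_\infty\to0$ in probability, and $s\to1$ uniformly in probability.

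Let $k_J(c,c')$ be the indicator that $c$ and $c'$ share a cell. Then $\|k_J\|_2=J^{-1/2}$ and $\mathbb E\Gamma=v^2k_J$. Also $J^{-1}\sum_jD_j^2=v^2(1+o_p(1))$.

(i) We have $\mathbb E[n\langle k_C,\Gamma\rangle_2]\le\|k_C\|_\infty\,nv^2/J=\|k_C\|_\infty v\to0$. Apply Theorem 5.1(i).

(ii) Sufficiency follows from Theorem 5.1(iii), since $n\|\mathbb E\Gamma\|_2=J^{3/2}/n$. For necessity, apply Theorem 5.1(i) to $k_J$. This kernel is deterministic and admissible, and
$$n\langle k_J,\Gamma\rangle_2/\|k_J\|_2=(J^{3/2}/n)(1+o_p(1)).$$

(iii) We have $n\|\Gamma\|_2=nJ^{-1}\sum_jD_j^2=(J^2/n)(1+o_p(1))$. Apply Theorem 5.1(ii).

(iv) Put $u=v^2+J/N$, so that $t_n=nv^4/u$. The pairs $(D_j,\hat w_j)$ are i.i.d. Given the training data, $\hat w_j-D_j$ is an average of $N/J$ independent centered variables. Consequently,
$$\mathbb E[\hat w_jD_j]=v^2,\qquad \mathbb E\hat w_j^2=v^2+(1+2v)J/N\sim u,\qquad \mathbb E\hat w_j^4=O(u^2).$$
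By Cauchy–Schwarz, $\mathbb E[\hat w_j^2D_j^2]=O(uv^2)$.

The average $J^{-1}\sum_j\hat w_jD_j$ therefore has relative variance $O(u/(Jv^2))=O(v/t_n)\to0$. The average $J^{-1}\sum_j\hat w_j^2$ has relative variance $O(1/J)$. It follows that $\theta_{\hat w}=t_n(1+o_p(1))$ and $\Lambda=O_p(1/n)$. Apply Proposition 4.2(i) conditionally on the training and selection samples, and take expectations. ∎
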